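# NONPARAMETRIC REGRESSION WITH CURRENT STATUS DATA ON AN UNKNOWN TIME SCALE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider current status data from the model $H(T)=g(X)+\epsilon$, where the transformation $H$, the regression function $g$ and the distribution function $F$ of the independent error are all unknown. The covariate is one-dimensional, the design density is bounded away from zero, and $H$ and $F$ have slopes bounded away from zero and infinity on the relevant intervals. When $g$ has Hölder smoothness $s>1$ and $F$ has Hölder smoothness $\gamma\in[1,2]$, we prove that the minimax rate for the normalized $g$ at an interior point is
$$n^{-s/(2s+1)}+n^{-2/(2+1/s+3/\gamma)}.$$
The usual rate of nonparametric regression is therefore attainable if and only if $\gamma\ge 3s/(2s+1)$. For $s=2$ and $\gamma=1$ the optimal rate is $n^{-4/11}$ instead of $n^{-2/5}$. The loss disappears if $H$ has a bounded second derivative, or if $g'$ is bounded away from zero at the point of estimation and at the two normalizing points. Our estimator is tuned to the smoothness class and needs no smoothness of the design density.

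*Key words and phrases:* Current status data, transformation model, unknown link function, nonparametric regression, minimax rate, concordance probability, oracle property, degenerate U-statistics.

## 1. Introduction

In a current status study each subject is examined once, and the record shows only whether failure has already occurred. Let $T$ be the failure time, $C$ the examination time and $X$ a real covariate. We observe $n$ independent copies of $(Y,C,X)$, where
$$H(T)=g(X)+\epsilon\quad\text{and}\quad Y=I\{T\le C\}.\tag{1.1}$$
Here $H$ is increasing, and $\epsilon$ is independent of $(C,X)$ with distribution function $F$. Thus
$$p(c,x)=\mathrm P(Y=1\mid C=c,X=x)=F(H(c)-g(x)).\tag{1.2}$$

Honda (2004) estimated $g(x)-g(0)$ when $H$ is a given function, such as the identity or the logarithm. By localizing the maximum rank correlation estimator of Han (1987), he obtained the rate $n^{-2/5}$ for twice continuously differentiable $g$. The error density only had to be bounded, positive and continuous. However, the statistician must know the time scale on which the covariate acts as a shift. We ask how well $g$ can be estimated when this scale is unknown too. Model (1.1) then contains the accelerated failure time, proportional hazards and proportional odds models, each with a nonparametric covariate effect.

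In econometrics, (1.2) is known as a generalized additive model with an unknown link (Horowitz (2001)). Horowitz and Mammen (2007) obtained the $L_2$ rate $n^{-k/(2k+1)}$ when the link and all components have $k\ge2$ derivatives. In their Section 7 they asked whether each component keeps its own rate when the degrees of smoothness differ. Horowitz and Mammen (2011) proved a pointwise oracle property at the rate $n^{-2/5}$ when all the functions have sufficiently smooth second derivatives. These results do not cover a rough error density or a rough time scale.

In statistics, Ma and Kosorok (2005) and Cheng and Wang (2011) studied transformation models for current status data with nonparametric covariate effects and known $F$. Efromovich (2024) developed a sharp minimax theory for current status regression on a known time scale. For the identity link, van de Geer and Muro (2014) showed that a smooth additive component can keep its own rate beside a rough one. Juditsky *et al.* (2009) found nonstandard sup-norm rates for composite functions, where the target is the composition itself. To our knowledge, the optimal rate for $g$ has not been determined when $F$ and $H$ are both unknown and rough.

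We now state the assumptions. The Hölder norm $\|\varphi\|_{(s)}$ is the sum of the sup norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constant, of exponent $s-\lceil s\rceil+1$, of the last of them. We write $\|\cdot\|_q$ for $L_q$ norms. Fix $s>1$, $1\le\gamma\le2$ and $0<m<1<M$.

**A1.** $(C,X)$ is independent of $\epsilon$, takes values in $[0,1]^2$, and has a density which is at least $m$ there.

**A2.** $g(0)=0$, $g(1)=1$ and $\|g\|_{(s)}\le M$.

**A3.** $H(0)=0$, and the difference quotients of $H$ on $[0,1]$ lie in $[1/M,M]$.

**A4.** On $[-M,2M]$, we have $\|F\|_{(\gamma)}\le M$, and the difference quotients of $F$ are at least $m$.

The equalities in A2 and A3 fix location and scale, which (1.2) does not identify. In other words, we estimate $\{g(x)-g(0)\}/\{g(1)-g(0)\}$. For $\gamma=1$, A4 only bounds the error density from above and below. Let $\mathcal P$ be the class of models satisfying A1–4, and put
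$$r_n=\max\{n^{-s/(2s+1)},\ n^{-2/(2+1/s+3/\gamma)}\}.\tag{1.3}$$

Theorems 2.1 and 3.1 show that $r_n$ is the minimax rate at every interior point, provided that $M$ is large enough and $m$ small enough. This has a positive and a negative side.

If $\gamma\ge3/2$, the rate $n^{-s/(2s+1)}$ is attained for every $s>1$, although $H$ is only bi-Lipschitz and the design density may be arbitrarily rough. For $s=2$, already $\gamma\ge6/5$ suffices.

On the other hand, in the case $s=2$, $\gamma=1$, which corresponds to the assumptions of Honda (2004) on $g$ and $F$, no estimator improves uniformly on $n^{-4/11}$. Theorem 2.2 shows that this loss requires both a rough $H$ and a point where $g$ is nearly flat. Corollary 3.1 shows that the oracle property can fail in $L_2$ as well.

The estimator rests on a rank identity. If $W$ is nondecreasing and $W(p(c,z))$ rises from 0 to 1 as $c$ runs over $[0,1]$, then
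$$Q(x,z):=\int_0^1p(c,x)\,d_cW(p(c,z))=\Psi(g(z)-g(x)),\qquad \Psi(t)=\int F(u+t)\,dW(F(u)).\tag{1.4}$$
This weighted concordance probability does not involve $H$. We estimate it by a bilinear statistic, with bandwidth $h$ in $x$ and $b$ in $c$, and remove the unknown $\Psi$ by an explicit contrast. The bias is of order $h^s+b^\gamma$ and the variance of order $(nh)^{-1}+(n^2hb^3)^{-1}$, which leads to (1.3). Elbows caused by second-order terms are familiar from Bickel and Ritov (1988), Robins *et al.* (2008) and, for a pointwise problem, Kennedy *et al.* (2024). Correcting a pilot estimate on independent data is also an idea from that literature.

The lower bound uses small oscillations of $F$ and $H$ which match under one particular shift. They imitate a bump in $g$ at those $x$ where $g(x)$ is close to that shift. The difficulty is that all the other observations carry information about the oscillation of $F$. We hide it by adding to $H$ a slower random distortion which scrambles its phase.

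*Remark* 1.1. The estimator uses $s,\gamma,m$ and $M$, and its pilot step searches a large finite set. It serves to establish the optimal rate. We do not treat fast computation, adaptation or multivariate covariates.

Section 2 contains the estimator and the upper bounds, and Section 3 the lower bounds. Three lemmas are proved in Section 4. Throughout, $n$ is sufficiently large, and the constants in $O(\cdot)$, $\lesssim$ and $\asymp$ do not depend on $n$ or on the member of $\mathcal P$.

## 2. The estimator and its rate of convergence

Fix the point of estimation $x_*\in[0,1]$. Let $h\to0$ and $b\to0$ be bandwidths such that $J=1/b$ is an integer and $b\gtrsim n^{-2/5}$. Put
$$\eta=n^{-1/3}\log n,\qquad \ell=\eta^{(s+1)/(2s)},\qquad a_0=1/(8M).$$
Since $s>1$, we have
$$\eta^2/\ell=\ell\eta^{1-1/s}=o(n^{-s/(2s+1)}).\tag{2.1}$$
Fix a $C^\infty$ probability density $\alpha$ with compact support in $(0,a_0)$. Only the values of $F$ on $[-M,2M]$ enter (1.2). For the upper bounds we continue $F$, and any estimate of it, linearly with slope $m$ outside this interval. The construction has four stages.

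*Binning.* Split the sample into three nearly equal parts, and split $[0,1]^2$ into $N^2$ equal squares, where $N=\lceil\sqrt n/\log n\rceil$. Let $\bar Y_i(c,x)$ be the mean response from part $i$ in the square containing $(c,x)$. By A1 and Chernoff's bound, with probability $1-O(1/n)$ every square contains at least $mn/(8N^2)$ points from each part. We condition on such a design. The functions $\Delta_i=\bar Y_i-\mathrm E\bar Y_i$ are then independent. The Lipschitz continuity of $p$ and Hoeffding's lemma give, for every $\varphi\in L_2([0,1]^2)$,
$$\|\mathrm E\bar Y_i-p\|_\infty\lesssim 1/N,\qquad \log\mathrm E\exp\langle\Delta_i,\varphi\rangle\lesssim\|\varphi\|_2^2/n.\tag{2.2}$$

*Pilot estimate.* Let $\mathcal N$ be an $n^{-1/3}$-net, in the sup norm, of the functions (1.2) allowed by A2–4, consisting of such functions. Their three components are uniformly bounded and Lipschitz, so we can take $\log|\mathcal N|\lesssim n^{1/3}$ (van der Vaart and Wellner (1996), Theorem 2.7.1).

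Divide the $x$-axis into $\lceil n^{1/(3s)}\rceil$ equal intervals. These cut the square into strips. Call $p'\in\mathcal N$ feasible if the average of $p'-\bar Y_1$ over every strip is at most $2n^{-1/3}$ in absolute value. Let $\hat p=\hat F(\hat H-\hat g)$ minimize $\|p'-\bar Y_1\|_2$ among the feasible functions.

*Concordance.* Choose a nondecreasing $W$, with $W'$ and $W''$ of order $O(1)$, which is 0 to the left of $\hat F(\hat H(1/2)-a_0)$ and 1 to the right of $\hat F(\hat H(1/2)+a_0)$. Define $\hat\Psi$ as in (1.4) with $\hat F$ in place of $F$, and put $\hat Q(x,z)=\hat\Psi(\hat g(z)-\hat g(x))$. With $I_j=[(j-1)b,jb]$, let
$$U_j(x)=\frac1b\int_{I_j}\bar Y_2(c,x)\,dc,\qquad V_j(z)=\frac1b\int_{I_j}\{W(\hat p)+W'(\hat p)(\bar Y_3-\hat p)\}(c,z)\,dc.$$
For $u,v\in R^J$ write
$$[u,v]=\sum_{j=1}^{J-1}\frac{u_j+u_{j+1}}2(v_{j+1}-v_j).$$
Note that
$$[u,v]=-[v,u]\quad\text{if }v_1=v_J=0.\tag{2.3}$$
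We estimate $Q(x,z)$ by $\tilde Q(x,z)=[U(x),V(z)]$.

*Correction.* The difference quotients of $\hat\Psi$ lie in $[m,M]$. Convolving $\hat\Psi^{-1}$ with $\ell^{-1}\alpha(\cdot/\ell)$ gives a function $\Lambda$ with
$$\|\Lambda-\hat\Psi^{-1}\|_\infty\lesssim\ell,\qquad\|\Lambda'\|_\infty\lesssim1,\qquad\|\Lambda''\|_\infty\lesssim1/\ell.$$
For $y\in[0,1]$, take an interval of length $h$ in $[0,1]$ containing $y$. Let $K_y$ vanish outside it, and on it be the polynomial of degree less than $s$ such that $\int K_y\varphi=\varphi(y)$ for all polynomials $\varphi$ of degree less than $s$. The sup norm and total variation of $K_y$ are $O(1/h)$. Put
$$K=K_{x_*}-\hat g(x_*)K_1-\{1-\hat g(x_*)\}K_0,\qquad\beta(x)=I\{x\le x_*\}-\hat g(x_*).$$
Then, with all integrals over $[0,1]$,
$$\int K=\int\beta\hat g'=0,\qquad\int K\varphi=\int\beta\varphi'+O(h^s\|\varphi\|_{(s)}).\tag{2.4}$$
Define the weight
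$$w_0(x,z)=\{K(x)\alpha(\hat g(z))-\beta(x)\hat g'(x)\alpha'(\hat g(z))\}\hat g'(z).$$
It vanishes unless $z\in\mathcal Z=\{z:0\le\hat g(z)\le a_0\}$. Our estimator is
$$\tilde g(x_*)=\hat g(x_*)-\iint w_0\{\Lambda(\hat Q)+\Lambda'(\hat Q)(\tilde Q-\hat Q)-\hat g(z)+\hat g(x)\}\,dx\,dz,\tag{2.5}$$
truncated to $[-M,M]$. We set it to 0 if a square is empty or no function is feasible.

**THEOREM 2.1.** *Let $h=r_n^{1/s}$ and $b\asymp r_n^{1/\gamma}$. Then, uniformly in $x_*\in[0,1]$,*
$$\sup_{\mathcal P}\mathrm E\{\tilde g(x_*)-g(x_*)\}^2\lesssim r_n^2.$$

**THEOREM 2.2.** *Let $h=n^{-1/(2s+1)}$ and $b\asymp n^{-1/3}$. Then*
$$\mathrm E\{\tilde g(x_*)-g(x_*)\}^2\lesssim n^{-2s/(2s+1)}$$
*uniformly over the members of $\mathcal P$ which satisfy at least one of the following conditions:*

(i) $\min\{|g'(0)|,|g'(x_*)|,|g'(1)|\}\ge m$;

(ii) $\|H\|_{(2)}\le M$ *on* $[0,1]$.

Condition (ii) covers a linear $H$, that is, a known time scale. Both proofs use the following lemma, proved in Section 4.

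**LEMMA 2.1.** *With probability $1-O(1/n)$, the pilot estimate exists and*
$$\|\hat p-p\|_2+\sup_x\|(\hat p-p)(\cdot,x)\|_1+\|\hat g-g\|_\infty\lesssim\eta,\tag{2.6}$$
$$\|\hat g'-g'\|_\infty\lesssim\eta^{1-1/s},\qquad\|\hat p-p\|_\infty\lesssim\eta^{1/2},\qquad\sup_c\|(\hat p-p)(c,\cdot)\|_2^2\lesssim\eta^{4/3}.\tag{2.7}$$

PROOF OF THEOREM 2.1. The exceptional events contribute $O(1/n)$ to the risk, and truncation cannot increase the error. We therefore condition on the design and the first part of the sample, and assume (2.2), (2.6) and (2.7).

By A3, A4 and (2.7), for $z\in\mathcal Z$ both $W(p(c,z))$ and $W(\hat p(c,z))$ are 0 for $c\le2b$ and 1 for $c\ge1-2b$. Also $W'(\hat p(c,z))=0$ for these $c$. In particular, (1.4) holds for $Q$ and for $\hat Q$, and $V_1=0$, $V_J=1$.

*Step* 1. We remove $\Psi$. Put $w=w_0\Lambda'(\hat Q)$. We show that
$$\tilde g(x_*)-g(x_*)=-\iint w(\tilde Q-Q)+O(h^s+\eta^2/\ell).\tag{2.8}$$
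For $z\in\mathcal Z$, integration by parts and (2.6) give
$$Q-\hat Q=\int(p-\hat p)(c,x)\,d_cW(p(c,z))-\int\{W(p)-W(\hat p)\}(c,z)\,d_c\hat p(c,x)=O(\eta).$$
Let $e=g-\hat g$ and $\rho(t)=\Lambda(\Psi(t))-t$. The function $\rho$ is uniformly Lipschitz, and $\rho(g(z)-g(x))=O(\ell)$ for $z\in\mathcal Z$. If $\tilde Q$ is replaced by $Q$, Taylor's formula turns the braces in (2.5) into
$$e(z)-e(x)+\rho(g(z)-g(x))+O(\eta^2/\ell).$$

The substitution $\int_0^1\varphi(\hat g(z))\hat g'(z)dz=\int_0^1\varphi$ is valid without monotonicity, and likewise for $g$. Using it, (2.4) and $e(0)=e(1)=0$, we obtain
$$\iint w_0e(z)=0,\qquad\iint w_0e(x)=\int Ke=e(x_*)+O(h^s).$$

In the term containing $\rho$, replace $\hat g$ by $g$ in $w_0$, keeping $K$ and $\beta$ unchanged. The new weight is still supported in $z\in\mathcal Z$, so by (2.6) and (2.7) the error is $O(\ell\eta^{1-1/s})$. The function $P(t)=\int\rho(v-t)\alpha(v)dv$ has derivatives of each order bounded uniformly on $[-M,M]$, and $P'(t)=\int\rho(v-t)\alpha'(v)dv$. The term therefore becomes
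$$\int K\cdot(P\circ g)-\int\beta\cdot(P\circ g)'=O(h^s)$$
by (2.4). Since $\|w_0\|_1\lesssim1$, (2.8) follows.

*Step* 2. We evaluate the bias of $\tilde Q$ for $z\in\mathcal Z$. Let $u_j(x)$ and $v_j(z)$ be the averages of $p(\cdot,x)$ and $W(p(\cdot,z))$ over $I_j$. Then
$$\mathrm EU_j-u_j=O(1/N),\qquad|\mathrm EV_j-v_j|\lesssim\frac1N+\frac1b\int_{I_j}(\hat p-p)^2(c,z)\,dc,\tag{2.9}$$
and the second difference vanishes for $j=1,J$. The increments of $u$, $v$ and $\mathrm EU$ are $O(b)$. By independence and (2.3),
$$\mathrm E\tilde Q-[u,v]=[\mathrm EU-u,v]-[\mathrm EV-v,\mathrm EU].$$
Since $|w(x,z)|\lesssim1+|K(x)|$, the integral of this difference against $w$ is $O(1/N+\eta^2)$.

It remains to bound $d(x,z)=[u,v]-Q$. Let $a_j$ be the average of $H$ over $I_j$. For a function $A$ on $[0,H(1)]$, let $\bar A_j$ be the average of $A\circ H$ over $I_j$. Let $A(a)$ be the vector with entries $A(a_j)$, and $A^{\rm lin}$ the linear interpolant of $A$ at the $a_j$. Define
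$$\begin{aligned}\mathcal B_1(A,B)&=[\bar A-A(a),\bar B]-\int_{a_1}^{a_J}(A-A^{\rm lin})\,dB,\\ \mathcal B_2(A,B)&=-[\bar B-B(a),A(a)]+\int_{a_1}^{a_J}(B-B^{\rm lin})\,dA^{\rm lin}.\end{aligned}$$
Both $\bar A-A(a)$ and $A-A^{\rm lin}$ vanish for affine $A$ and involve only intervals of length $O(b)$. Hence
$$|\mathcal B_1(A,B)|+|\mathcal B_2(B,A)|\lesssim b^{\nu}\|A\|_{(\nu)}\|B\|_{(1)},\qquad1\le\nu\le2.\tag{2.10}$$
Put $G=W\circ F$. We have $[A(a),B(a)]=\int A^{\rm lin}dB^{\rm lin}$, and $G(\cdot-g(z))$ is constant on $H(I_1)$ and on $H(I_J)$. Thus (2.3) and integration by parts give
$$d(x,z)=(\mathcal B_1+\mathcal B_2)\bigl(F(\cdot-t),G(\cdot-t')\bigr)\quad\text{at }t=g(x),\ t'=g(z).\tag{2.11}$$
Consequently $d=O(b^\gamma)$.

*Step* 3. We evaluate the variance. The centered version of $\iint w\tilde Q$ is the sum of the integrals against $w$ of
$$[U-\mathrm EU,\mathrm EV],\qquad-[V-\mathrm EV,\mathrm EU],\qquad[U-\mathrm EU,V-\mathrm EV].$$
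By (2.7), (2.9) and $\eta^{4/3}\lesssim b$, we have $\int_{\mathcal Z}|\mathrm EV_{j+1}-\mathrm EV_j|dz\lesssim b$. So the first integral is $\langle\Delta_2,\varphi\rangle$ with $|\varphi(c,x)|\lesssim1+|K(x)|$, and its variance is $O(1/(nh))$. The second is $\langle\Delta_3,\varphi\rangle$ with bounded $\varphi$, and its variance is $O(1/n)$.

The third is a bilinear form in $\Delta_2(c,x)$ and $\Delta_3(c',z)$ whose kernel is bounded by a constant times
$$b^{-2}(1+|K(x)|)I\{|c-c'|\le2b\}.$$
Applying (2.2) twice bounds its variance by $O(1/(n^2hb^3))$.

Now $h^{2s}+1/(nh)\gtrsim n^{-2s/(2s+1)}$. By (2.1) and the three steps, the conditional mean squared error is therefore at most a constant times
$$h^{2s}+\frac1{nh}+\frac1{n^2hb^3}+\Bigl(\iint w\,d\Bigr)^2.\tag{2.12}$$
The last term is $O(b^{2\gamma})$. The stated bandwidths satisfy $b\gtrsim n^{-2/5}$ and make every term $O(r_n^2)$. □

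PROOF OF THEOREM 2.2. By (2.12) it suffices to prove $\iint wd=O(h^s)$. Since $d=O(b)$, we may replace $\hat g'$ by $g'$ in $w$ at a cost $O(b\eta^{1-1/s})=o(h^s)$. The weight is then $g'(z)$ times a function whose sup norm and total variation in $z$ are $O((1+|K(x)|)/\ell)$.

Suppose that a part of $d$ has the form
$$\frac{\partial}{\partial t'}d_2(x,t')\Big|_{t'=g(z)},\qquad d_2=O(b^2).\tag{2.13}$$
Integration by parts in $z$ shows that it contributes $O(b^2/\ell)=o(h^s)$.

Assume (i). Replace $G$ in the $\mathcal B_2$ part of (2.11) by a primitive of $-G$, and apply (2.10) with $\nu=2$. This shows that the $\mathcal B_2$ part has the form (2.13). In the same way, the $\mathcal B_1$ part is $\partial d_1(t,z)/\partial t$ at $t=g(x)$, with $d_1=O(b^2)$.

For $y\in\{0,x_*,1\}$, let $\pi_y$ be the Taylor polynomial of $g'$ at $y$ of degree $\lceil s\rceil-2$. On the support of $K_y$ we have $|\pi_y|\ge m/2$ and $|g'-\pi_y|\lesssim h^{s-1}$. In the $\mathcal B_1$ part, replacing $K_y$ by $K_yg'/\pi_y$ thus costs $O(bh^{s-1})$. The weight becomes $g'(x)$ times a function whose sup norm and total variation in $x$ are $O(1/h+1/\ell)$. Integration by parts in $x$ gives the bound $O(b^2/h+b^2/\ell)$. All these terms are $O(h^s)$ because $s>1$.

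Assume (ii). For a function $B$ of $c$, let $B^{\rm sm}$ be the piecewise linear function on $[b,1-b]$ whose value at $jb$ is the average of $B$ over $I_j\cup I_{j+1}$. Then $|B-B^{\rm sm}|\lesssim b^2\|B\|_{(2)}$. For $B(c)=G(H(c)-g(z))$ with $z\in\mathcal Z$, we have $[u,v]=\int_b^{1-b}p(c,x)\,dB^{\rm sm}(c)$, and so
$$d(x,z)=\int_b^{1-b}(B-B^{\rm sm})(c)\,d_cp(c,x).$$
A primitive of $-G$ composed with $H-t'$ has bounded $\|\cdot\|_{(2)}$ norm. Hence the whole of $d$ has the form (2.13). □

## 3. Optimality of the rate

In this section $0<x_*<1$ is fixed, $M$ exceeds a constant depending only on $s$, and $m\le2^{-s}/(40M)$.

**THEOREM 3.1.** *With the infimum taken over all estimators,*
$$\liminf_{n\to\infty}\ r_n^{-2}\inf_{\check g}\sup_{\mathcal P}\mathrm E\{\check g-g(x_*)\}^2>0.$$
*This remains true if $(C,X)$ is known to be uniform and $g$ is known to be increasing. The rate in Theorem 2.2 is also optimal, under either of its conditions.*

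**COROLLARY 3.1.** *If $\gamma<3s/(2s+2)$, no estimator of the standardized function $(g-\int g)/\|g-\int g\|_2$ has mean integrated squared error $O(n^{-2s/(2s+1)})$ uniformly over $\mathcal P$.*

We derive both statements from the following proposition.

**PROPOSITION 3.1.** *Let $\gamma<s$. Let $h$ and $b$ be negative powers of $n$, put $\delta=b^\gamma$, and suppose that*
$$n^2h\delta^2b^3=1,\qquad\delta\le h^s,\qquad\lambda:=nb^3\to0.\tag{3.1}$$
*Then there are two priors on $\mathcal P$, both with the uniform design, with the following properties.*

(a) *Under prior $i$, the regression function is a nonrandom increasing function $g^{(i)}$.*

(b) *We have $g^{(1)}(x)-g^{(0)}(x)=\delta'\chi_0((x-x_*)/h)$, where $\delta'\asymp\delta$, and $\chi_0$ is a fixed smooth function with compact support and $\chi_0(0)\ne0$.*

(c) *The two mixture distributions of the sample are at total variation distance at most $2/3$.*

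PROOFS OF THEOREM 3.1 AND COROLLARY 3.1. Take the uniform design, $H(c)=c$, and $F(u)=1/2+u/(20M)$ on $[-M,2M]$. Compare $g(x)=x$ with its perturbation by a smooth bump at $x_*$, of width $n^{-1/(2s+1)}$ and of height a small multiple of $n^{-s/(2s+1)}$. The Kullback–Leibler divergence is bounded, and both models satisfy (i) and (ii) of Theorem 2.2. The two-point method gives the lower bound $n^{-s/(2s+1)}$.

If $\gamma\ge3s/(2s+1)$, this bound equals $r_n$. Otherwise $\gamma<s$, and (3.1) holds with $\delta=r_n$, $h=\delta^{1/s}$ and $b=\delta^{1/\gamma}$. The two-point method applied to the mixtures (Tsybakov (2009), Chapter 2) proves the theorem.

For the corollary take $h=n^{-a}$, and define $b$ by the equality in (3.1). The remaining conditions hold for small $a>0$. The means and standard deviations of $g^{(0)}$ and $g^{(1)}$ differ by $O(\delta h)$, so the standardized functions are at an $L_2$ distance of exact order $\delta\sqrt h$. This is a power of $n$ whose exponent tends to $-2\gamma/(2\gamma+3)>-s/(2s+1)$ as $a\to0$. The two-point method applies again. □

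PROOF OF PROPOSITION 3.1. Put $\kappa=b/h$, which is a negative power of $n$. Let $L$ be the integer part of a positive power of $n$ so small that
$$L^2(\lambda+b+h+\kappa^{1/s})\to0.\tag{3.2}$$
Then fix an integer $k\ge4$ such that $nL^{1-k/2}\to0$.

*Step* 1. We construct $H$. For $j\in\mathbb Z$, let $\xi_j$ and $\omega_j$ be symmetric signs, and let $\tau_j$ be uniform on $[j,j+1]$. All these variables are independent. We call $\theta_j=(\xi_j,\omega_j,\tau_j)$ unit $j$. Only finitely many units will matter.

Fix smooth functions $\phi$ and $\Phi$ with values in $[0,1]$. The function $\phi$ is nonzero and supported in $[0,1/20]$. The function $\Phi$ is 0 on $(-\infty,1/20]$ and 1 on $[1/10,\infty)$. Put
$$\zeta_j(v)=\xi_j\phi(v-\tau_j)+\omega_j\{\Phi(v-\tau_j)-\Phi(v-\tau_j-L)\},$$
$$\mathcal H(v)=v+\sigma\sum_j\zeta_j(v),\qquad H(c)=b\,\mathcal H(c/b).$$
We fix the constant $\sigma>0$ so small that
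$$|\mathcal H'(v)-1|\le1/2\quad\text{and}\quad|\mathcal H(v)-v|\le L/4.\tag{3.3}$$
This random $H$ is used under both priors.

*Step* 2. We construct the oscillation of $F$. Call $j$ isolated if no $i\ne j$ has $\tau_i$ or $\tau_i+L$ in $[\tau_j-1/10,\tau_j+1/20]$. The densities of the $\tau_i$ sum to one, so given $\tau_j$ this event has probability at least $7/10$. Let
$$A_j=I\{j\text{ is isolated}\}/\mathrm P(j\text{ is isolated}\mid\tau_j).$$
Let $\psi$ be the $k$-th central difference, with step $2\sigma$, of a nonzero smooth function $\psi_0$ with compact support. Their Fourier transforms satisfy
$$|\hat\psi(y)|=|2\sin\sigma y|^k|\hat\psi_0(y)|.\tag{3.4}$$
Define
$$\Gamma(v,t)=\sum_jA_j\xi_j\psi(\mathcal H(v)-\mathcal H(\tau_j)-t).\tag{3.5}$$
By (3.3), only a bounded number of terms are nonzero, so $\Gamma$ is bounded.

If $v-\tau_j\notin[0,1/20]$, the $j$-th term has mean zero over $\xi_j$. If $y=v-\tau_j\in[0,1/20]$, it equals $A_j\xi_j\psi(y+\sigma\xi_j\phi(y)-t)$. Since $\mathrm E(A_j\mid\tau_j)=1$, we obtain for every $v$
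$$\mathrm E\{\Gamma(v,t)\mid(\omega_j)_j\}=\chi(t):=\frac12\int_0^{1/20}\{\psi(y+\sigma\phi(y)-t)-\psi(y-\sigma\phi(y)-t)\}dy.\tag{3.6}$$

Up to reflection, $\chi$ is the convolution of $\psi$ with a compactly supported signed measure. That measure is nonzero, because its first moment is $\sigma\int\phi$. A product of nonzero entire Fourier transforms is nonzero, so we can fix $t_*$ with $\chi(t_*)\ne0$. Put $\chi_0=\chi(t_*+\cdot)$, and let $[-t_1,t_1]$ contain its support.

*Step* 3. We define the priors. Let $\mu=1/(20M)$, and let $\vartheta>0$ be a small constant. For $|u|\le3M$ put
$$F_0(u)=\tfrac12+\mu u,\qquad F_1(u)=F_0(u)+\mu\vartheta\delta\sum_jA_j\xi_j\psi(u/b-\mathcal H(\tau_j)).$$
Further, put
$$g_1(x)=bt_*+\kappa(x-x_*)+\operatorname{sgn}(x-x_*)(|x-x_*|-t_1h)_+^s,$$
$$g_0(x)=g_1(x)-\vartheta\delta\chi(g_1(x)/b)=g_1(x)-\vartheta\delta\chi_0((x-x_*)/h).$$
Since $\delta=b^\gamma\le\min(b,h^s)$, both $\|F_1-F_0\|_{(\gamma)}/\mu$ and $\|g_1-g_0\|_{(s)}$ are $O(\vartheta)$. For small $\vartheta$, both $g_i$ are increasing and $F_i'\ge\mu/2$. We continue each $F_i$ to a distribution function.

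Prior $i$ is the law of $(F_i,H,g_i)$ after normalization. The functions $g_0$ and $g_1$ agree at 0 and 1, and $d_n=g_i(1)-g_i(0)$ tends to $x_*^s+(1-x_*)^s\in[2^{1-s},1]$. The normalized triple is
$$F_i(d_n\,\cdot+H(0)-g_i(0)),\qquad\{H-H(0)\}/d_n,\qquad\{g_i-g_i(0)\}/d_n.$$
It satisfies A2–4 and gives the same function (1.2). Thus (a) and (b) hold. With $R=\Gamma-\chi$, the response probability under prior $i\in\{0,1\}$ is
$$p_i(c,x)=\tfrac12+\mu\{c-g_0(x)+i\vartheta\delta R(c/b,g_1(x)/b)\}+\mu\sigma b\sum_j\zeta_j(c/b).\tag{3.7}$$

*Step* 4. We pass to a more informative experiment. A Poisson sample size with mean $2n$ is at least $n$ with probability tending to one, so it suffices to bound the distance for such a sample. With $y=2Y-1$, the observations form a Poisson process on $[0,1]^2\times\{-1,1\}$ with intensity $n\{1+y(2p_i-1)\}$. Put
$$\pi_j=\tfrac1{16}I_{[j,j+2)}+\tfrac1{16}I_{[j+L,j+L+2)}+\tfrac1{4(L+2)}I_{[j,j+L+2)},$$
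so that $\sum_j\pi_j=1/2$. Given the units, (3.7) represents our process as the superposition of independent Poisson processes $D_j$ and $D_*$ with intensities
$$n\{\pi_j(c/b)+2y\mu\sigma b\zeta_j(c/b)\}\quad\text{and}\quad n[\tfrac12+2y\mu\{c-g_0(x)+i\vartheta\delta R\}].$$
These intensities are at least $n\pi_j(c/b)/2$ and $n/4$, respectively. We let the statistician see $D=(D_j)_j$ and $D_*$ separately.

The law of $D$ is the same under both priors. Under prior 0, $D_*$ has a nonrandom intensity and is independent of $D$. The likelihood ratio of the two mixtures is therefore the posterior mean, given $D$, of the likelihood ratio of $D_*$.

We apply the second moment method (Ingster and Suslina (2003)) conditionally on $D$. Let $\theta$ and $\theta'$ be conditionally independent draws of all the units from their posterior given $D$. The formula for the expected product of two Poisson likelihood ratios shows that the chi-square divergence of the mixtures is $\mathrm Ee^S-1$, where
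$$S=\vartheta^2n\delta^2\iint(R_\theta R_{\theta'})(c/b,g_1(x)/b)\,q(c,x)\,dc\,dx\tag{3.8}$$
and $q=4\mu^2\sum_{y=\pm1}[1/2+2y\mu\{c-g_0(x)\}]^{-1}$. The function $q$ is nonrandom, and $0\le q\le1$.

The next two lemmas are proved in Section 4.

**LEMMA 3.1.** *Uniformly in $v$ and $t$,*
$$\mathrm E[\mathrm E\{R(v,t)\mid D\}^2]\lesssim\lambda\min(1+|t|,L)^{2-k}.$$

**LEMMA 3.2.** $\mathrm E\exp(S-\mathrm ES)\to1$.

The expectation in Lemma 3.1 equals $\mathrm E(R_\theta R_{\theta'})(v,t)$. Since $(g_1/b)'\ge1/h$, we obtain from (3.1)
$$\mathrm ES\lesssim\vartheta^2n\delta^2\lambda(h+L^{2-k})\lesssim\vartheta^2,$$
with constants independent of $\vartheta$. For small $\vartheta$, Lemma 3.2 now shows that the chi-square divergence is at most 1. The total variation distance is then at most $1/2$ for the Poisson sample, and at most $1/2+o(1)$ for the original sample. This proves (c). □

## 4. Technical proofs

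PROOF OF LEMMA 2.1. Put $\eta_0=n^{-1/3}$, and take $p^*\in\mathcal N$ with $\|p^*-p\|_\infty\le\eta_0$. By (2.2), a strip average of $\Delta_1$ is sub-Gaussian with variance factor $O(n^{-1+1/(3s)})$. Recall that $s>1$ and $\log|\mathcal N|\lesssim n\eta_0^2$. Union bounds show that, with probability $1-O(1/n)$, all strip averages of $\bar Y_1-p$ are at most $\eta_0$ in absolute value and
$$|\langle\Delta_1,p'-p^*\rangle|\lesssim\eta_0\|p'-p^*\|_2\quad\text{for all }p'\in\mathcal N.$$
Then $p^*$ is feasible, so $\|\hat p-p^*\|_2^2\le2\langle\bar Y_1-p^*,\hat p-p^*\rangle$. It follows that $\|\hat p-p\|_2\lesssim\eta_0$. Moreover, every strip average of $\hat p-p$ is at most $3\eta_0$ in absolute value. The rest of the proof is deterministic.

Let $A=\hat F^{-1}\circ F$ and $B=\hat H\circ H^{-1}$. For $0\le a\le H(1)$ put
$$\mathcal E(a,x)=A(a-g(x))-B(a)+\hat g(x).$$
Then $(p-\hat p)(c,x)$ equals $\mathcal E(H(c),x)$ times a factor in $[m,M]$. Hence $\|\mathcal E\|_2\lesssim\eta_0$.

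Put $A_\alpha(t)=\int A(a-t)\alpha(a)da$ and $c_1=-\int B\alpha'$. Integrating $\mathcal E$ against $\alpha(a)$ and $\alpha'(a)$ gives
$$\Bigl\|A_\alpha\circ g+\hat g-\int B\alpha\Bigr\|_2+\|A_\alpha'\circ g+c_1\|_2\lesssim\eta_0.$$
Multiplying the second function by $g'$ and integrating shows that $A_\alpha\circ g+c_1g$ is within $O(\eta_0)$ of a constant. Thus $e_1=\hat g-c_1g-c_0$ satisfies $\|e_1\|_2\lesssim\eta_0$ for some $c_0$. Both $c_0$ and $c_1$ are $O(1)$.

With $A_1(u)=A(u)-c_1u$ and $B_1(a)=B(a)-c_1a-c_0$, we have
$$\mathcal E(a,x)=A_1(a-g(x))-B_1(a)+e_1(x).$$
Because $g$ is Lipschitz,
$$\int_{\min g}^{\max g}\int_0^{H(1)}\{A_1(a-t)-B_1(a)\}^2da\,dt\lesssim\eta_0^2.\tag{4.1}$$
Integrate the expression in braces against $\alpha(t)$ and $\alpha'(t)$. This shows that $A_1*\alpha-B_1$ and $(A_1*\alpha)'$ are $O(\eta_0)$ in $L_2[0,H(1)]$. So $\|B_1-c_2\|_2\lesssim\eta_0$ for some $c_2=O(1)$.

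Let $\mathcal U=[-\max g,H(1)-\min g]$. Now (4.1) gives
$$\int_{\mathcal U}\{A_1(u)-c_2\}^2\operatorname{dist}(u,\partial\mathcal U)\,du\lesssim\eta_0^2.$$
Using boundedness within distance $\eta_0$ of $\partial\mathcal U$ and the Cauchy–Schwarz inequality elsewhere, we obtain $\int_{\mathcal U}|A_1-c_2|\lesssim\eta$. Therefore
$$\sup_x\int_0^1|\mathcal E(H(c),x)-e_1(x)|\,dc\lesssim\eta.\tag{4.2}$$

Every strip contains an $x$ with $|\int(p-\hat p)(c,x)dc|\le3\eta_0$. At such a point, (4.2) implies $|e_1(x)|\lesssim\eta$. We use the interpolation inequality
$$\|\varphi'\|_\infty\lesssim\|\varphi\|_\infty^{1-1/s}\|\varphi\|_{(s)}^{1/s}.\tag{4.3}$$
As the strips have width at most $\eta^{1/s}$, it gives $\|e_1\|_\infty\lesssim\eta+\eta^{1/s}\|e_1\|_\infty^{1-1/s}$. Hence $\|e_1\|_\infty\lesssim\eta$. Evaluation at 0 and 1 shows that $|c_0|+|c_1-1|\lesssim\eta$. Together with (4.2), this proves (2.6).

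The first bound in (2.7) follows from (4.3). A function on $[0,1]$ with bounded Lipschitz constant and $L_q$ norm $O(\eta)$ has sup norm $O(\eta^{q/(q+1)})$. Applying this to $(\hat p-p)(\cdot,x)$ with $q=1$, and to $c\mapsto\|(\hat p-p)(c,\cdot)\|_2$ with $q=2$, gives the other two bounds. □

Next we collect three facts needed for Lemmas 3.1 and 3.2. Note that the triples $(\theta_j,\theta_j',D_j)$ are independent over $j$.

*Information about one unit.* For two values of $\theta_j$, with corresponding functions $\zeta_j$ and $\tilde\zeta_j$, the Kullback–Leibler divergence between the laws of $D_j$ is at most a constant times
$$nb^3\int(\zeta_j-\tilde\zeta_j)^2/\pi_j\,dv.$$
This is always $O(\lambda L^2)$. If the two values have the same $\omega_j$, the difference is supported where $\pi_j\ge1/16$, and the divergence is $O(\lambda)$.

Mutual information is at most the largest pairwise divergence. By Pinsker's inequality, the posterior mean of a function bounded by 1 thus has variance at most twice that divergence. In particular, with $\nu_j=\mathrm E(\omega_j\mid D_j,\xi_j,\tau_j)$,
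$$\mathrm E\{\mathrm E(\xi_j\mid D_j,\omega_j,\tau_j)^2\}\lesssim\lambda,\qquad\mathrm E\nu_j^2\le1/2.\tag{4.4}$$

*Scrambling.* Let $\mathcal I$ be a finite set of indices. Condition on $D$, on $\theta'$, and on all of $\theta$ except $\omega_i$, $i\in\mathcal I$. These signs are then independent with means $\nu_i$. For any number $u$ and any fixed choice of signs, Fourier inversion bounds the absolute conditional mean of $\psi(u+\sigma\sum_{\mathcal I}\pm\omega_i)$ by
$$\Xi_{\mathcal I}=\int|\hat\psi(y)|\prod_{i\in\mathcal I}\{1-(1-\nu_i^2)\sin^2\sigma y\}^{1/2}dy.$$
This variable depends only on the triples indexed by $\mathcal I$. By Minkowski's inequality, (3.4) and (4.4),
$$(\mathrm E\Xi_{\mathcal I}^2)^{1/2}\le\int|\hat\psi_0(y)||2\sin\sigma y|^k\exp\{-|\mathcal I|\sin^2(\sigma y)/4\}dy\lesssim|\mathcal I|^{-k/2}.\tag{4.5}$$

*Locality.* By (3.3), the $j$-th term of (3.5) can be nonzero only if
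$$|v-j-t|\le\tfrac12\min(|v-j|,L)+O(1).\tag{4.6}$$
There are $O(\min(1+|t|,L))$ such indices. It also follows that $R(v,t)$ depends only on units within distance $2L$ of $v$ or of $v-t$.

Let $v_-\le v_+$ be the numbers $v$ and $j$ in increasing order. Whatever the positions $\tau_i$, the signs $\omega_i$ with
$$\max(v_-,v_+-L)+2\le i\le v_+-2\tag{4.7}$$
enter $\mathcal H(v)-\mathcal H(\tau_j)$ with coefficient $\pm\sigma$. If $v_+-v_-\ge2L$, so do those with
$$v_--L+2\le i\le v_--2.\tag{4.8}$$
Neither set of indices contains $j$.

PROOF OF LEMMA 3.1. Let $t_0$ be a large constant. Suppose first that $|t|\le t_0$. By (4.6), only indices $j$ within a bounded distance of $v$ contribute to (3.5). The weights $A_j$ and the increments $\mathcal H(v)-\mathcal H(\tau_j)$ then involve only units within a bounded distance of $v$ or $v-L$.

Given all the $\omega_i$, $R(v,t)$ is therefore a bounded function of a bounded number of units, and it has mean zero by (3.6). The pairwise divergences for the data of these units are $O(\lambda)$. Hence $\mathrm E[\mathrm E\{R\mid D,(\omega_i)_i\}^2]\lesssim\lambda$, and Jensen's inequality gives the claim.

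Suppose next that $|t|>t_0$. Then $\chi(t)=0$, and each $j$ satisfying (4.6) has $|v-j|\ge|t|/2$. For such a $j$, the argument of $\psi$ in (3.5) does not involve $\xi_j$. Let $\mathcal I$ be the set (4.7), so that $|\mathcal I|\gtrsim\min(|t|,L)$.

Condition on $D$ and on all of $\theta$ except $\xi_j$ and $\omega_i$, $i\in\mathcal I$. The conditional mean of the $j$-th term is at most
$$2\,|\mathrm E(\xi_j\mid D_j,\omega_j,\tau_j)|\,\Xi_{\mathcal I}$$
in absolute value. The two random factors are independent. By (4.4) and (4.5), their product has $L_2$ norm $O(\lambda^{1/2}\min(|t|,L)^{-k/2})$. Jensen's inequality and summation over $j$ complete the proof. □

PROOF OF LEMMA 3.2. We treat $S$ as a nearly degenerate U-statistic in blocks of units; see de la Peña and Giné (1999) for the general theory. The only moment inequality we need is
$$\Bigl\|\sum_iZ_i\Bigr\|_r^2\le(r-1)\sum_i\|Z_i\|_r^2,\qquad r\ge2,\tag{4.9}$$
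which holds for martingale differences $Z_i$ (Rio (2009)).

Write $v=c/b$ and $t=g_1(x)/b$. For integers $a,a'$, let $S_{aa'}$ be the part of (3.8) where
$$aL\le v<(a+1)L\quad\text{and}\quad a'L\le v-t<(a'+1)L.$$
Let $m_{aa'}$ be the area of this subset of $[0,1]^2$. Then $|S_{aa'}|\lesssim n\delta^2m_{aa'}$.

The image of Lebesgue measure under $(c,x)\mapsto(c,c-g_1(x))$ has a density whose squared $L_2$ norm is $\int dx/g_1'(x)$. Splitting this integral at $|x-x_*|=t_1h+\kappa^{1/s}$ shows that it is $O((h+\kappa^{1/s})/\kappa)$. By the Cauchy–Schwarz inequality, (3.1) and (3.2),
$$\Sigma^2:=\sum_{a,a'}(n\delta^2m_{aa'})^2\lesssim n^2\delta^4(bL)^2\,\frac{h+\kappa^{1/s}}\kappa=\Bigl(\frac\delta b\Bigr)^2L^2(h+\kappa^{1/s})\to0.\tag{4.10}$$

Let window $a$ consist of the triples $(\theta_j,\theta'_j,D_j)$ with $(a-2)L\le j<(a+3)L$. By locality, $S_{aa'}$ depends only on windows $a$ and $a'$.

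Consider first the terms with $|a-a'|\le4$. When $a-a'$ and the residue of $a$ modulo 9 are fixed, they are independent. By (4.9), their centered sum has $L_r$ norm $O(\sqrt r\,\Sigma)$.

Now let $|a-a'|\ge5$. The two windows are disjoint, $|t|\ge4L$, and every $j$ in (4.6) satisfies $|v-j|\ge2L$. One of the sets (4.7) and (4.8) lies in window $a$ and the other in window $a'$. Each has at least $L/2$ elements.

Let $\mathrm E_a$ denote integration over window $a$. In the $j$-th term of $R_\theta R_{\theta'}$, integrate first over the signs $\omega_i$ in the set lying in that window, conditionally on everything else. The factors $A_j\xi_j$ and $R_{\theta'}$ are held fixed by this conditioning and are bounded. By (4.5) and summation over $j$, and by the same argument for $a'$,
$$|\mathrm E_aS_{aa'}|+|\mathrm E_{a'}S_{aa'}|\lesssim n\delta^2m_{aa'}L^{1-k/2}.$$
By the choice of $k$, replacing all these terms by $S^\circ_{aa'}=(1-\mathrm E_a)(1-\mathrm E_{a'})S_{aa'}$ changes their sum by $o(1)$ in the sup norm.

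Put $Z_a=\sum_{a'\le a-5}S^\circ_{aa'}$. Given window $a$, the terms in one residue class of $a'$ modulo 5 are independent and centered. Hence
$$\|Z_a\|_r^2\lesssim r\sum_{a'}(n\delta^2m_{aa'})^2.$$
The variable $Z_a$ depends only on triples up to the right end of window $a$, and it has mean zero given those to the left of that window. Along each residue class of $a$ modulo 5, the $Z_a$ are therefore martingale differences. A second application of (4.9) gives $\|\sum_aZ_a\|_r\lesssim r\Sigma$. The terms with $a'\ge a+5$ are handled by exchanging $a$ and $a'$.

Together with (4.10), we have shown that $\|S-\mathrm ES\|_r\le r\varepsilon_n$ for all $r\ge2$, where $\varepsilon_n\to0$ does not depend on $r$. Thus
$$1\le\mathrm E\exp(S-\mathrm ES)\le1+\sum_{r\ge2}\frac{(r\varepsilon_n)^r}{r!}\to1.\qquad\square$$
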